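\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{Intrinsic dimension concentration inequalities\\ with a smaller variance in the exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The master theorem of Martinez-Taboada and Ramdas bounds the tails of a sum of independent self-adjoint operators by the intrinsic dimension times a scalar Chernoff bound, whose variance $\sigma^2$ is the norm of the variance operator. We prove a master theorem that contains theirs and improves its exponent. In the Bennett, Freedman and sub-Gaussian series inequalities, and in the moderate deviation range of every other light-tailed class, $\sigma^2$ is replaced by $\kappa^2=\sigma^2\tanh(y)/y$, where $\sigma^2/\cosh y$ is the spectral radius of the covariance map. The gain is strict unless the summands share an invariant subspace within the top eigenspace of the variance, and it can be arbitrarily large. For every $y$, the value $\kappa^2$ is optimal for the ordered eigenvalues of independent sums and for the largest eigenvalue of martingales. For i.i.d.\ summands we also give a bound that is never larger than the earlier one and, outside a similar degenerate case, is smaller by a factor exponential in the sample size.
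\end{abstract}

\section{Introduction}

The error of an empirical covariance operator, a kernel approximation or a randomized matrix product is a sum $S_n=\sum_{i\le n}X_i$ of independent centered operators, which may be taken self-adjoint. A tail bound for such a sum has two parts: a prefactor that measures dimension, and an exponent that measures variance. Work on the intrinsic dimension has steadily reduced the first part. This paper reduces the second.

\paragraph{From the prefactor to the exponent.}
Suppose that, for deterministic positive trace-class operators $\Delta V_i$,
\begin{align}\label{eq:MRhyp}
 \log\E e^{\theta X_i}\preceq\psi(|\theta|)\Delta V_i\qquad(|\theta|<\theta_{\max},\ i\le n).
\end{align}
Put $V=\sum_i\Delta V_i$, let $\|V\|\le\sigma^2\le\tr V$, and write $d'=\tr(V)/\sigma^2$. \citet[Theorems 4.1 and 4.2]{MR} proved that, for $0\le\theta<\theta_{\max}$,
\begin{align}\label{eq:MR}
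 \Pb\Big(\max_{i\le n}\lambda_{\max}(S_i)\ge r\Big)\le\frac{e}{e-1}\,d'\exp\big(\psi(\theta)\sigma^2-\theta r\big),
\end{align}
and that the same holds for the operator norm with the constant $2$. The exponent is that of a scalar sum with variance $\sigma^2$. This is appropriate when the summands commute. In an anisotropic problem, however, a direction of large variance is usually coupled to directions of smaller variance, and \eqref{eq:MR} takes no account of the coupling.

\paragraph{A second variance parameter.}
Consider the covariance map $\Phi(M)=\sum_i\E X_iMX_i$. The usual variance is $\sigma^2=\|\Phi(I)\|$. Let $\varrho\le\sigma^2$ be the spectral radius of $\Phi$ on the Hilbert-Schmidt operators, or an upper bound for it such as $\|\Phi(\Phi(I))\|^{1/2}$. Define
\begin{align}\label{eq:kappa}
 \kappa^2:=\sigma^2\,\frac{\tanh y}{y},\qquad\text{where }y\ge0\text{ solves }\cosh y=\frac{\sigma^2}{\varrho},
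\end{align}
with $\kappa=\sigma$ when $y=0$. Our results are as follows.
\begin{itemize}
\item \textbf{A stronger master theorem.} Theorem~\ref{thm:master} has the prefactor $d'$ and a two-parameter exponent, and \eqref{eq:MR} is a special case. It yields Bennett's inequality and the sub-Gaussian series inequality with $\kappa^2$ in place of $\sigma^2$. In the moderate deviation range it does the same for every $\psi$. The leading term $\sigma\sqrt{2\log d'}$ of the usual bounds becomes $2\sigma+\kappa\sqrt{2\log d'}$.
\item \textbf{A gain for every tail class.} For i.i.d.\ summands, Theorem~\ref{thm:iid} is at least as strong as \eqref{eq:MR} for all $\psi$, $\theta$ and $n$. It is stronger by a factor exponential in $n$ unless the summands have a common finite-dimensional invariant subspace.
\item \textbf{Martingales and optimality.} Freedman's inequality also holds with $\kappa^2$ (Theorem~\ref{thm:mart}). Theorems~\ref{thm:opt} and~\ref{thm:optmart} show that no smaller function of $(\sigma^2,\varrho)$ can take the place of $\kappa^2$ in our inequalities.
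\end{itemize}

\section{Related work}

\paragraph{Intrinsic-dimension inequalities.}
The use of Lieb's theorem in matrix concentration is due to \citet{Tropp11,Tropp12}, and \citet{Howard} developed its sub-$\psi$ form for martingales. The ambient dimension was removed by \citet{Hsu}, \citet{Minsker} and \citet[Chapter 7]{Tropp15}. The closest work is \citet{MR}, whose passage from a trace bound to a tail bound we reuse in Lemma~\ref{lem:tail}. Empirical versions appear in \citet{MR2}. In this line of work the exponent is governed by the norm of a variance operator.

\paragraph{Inequalities that use more of the covariance.}
\citet{BBvH} and \citet{BvH} compare a random matrix with a free model when the covariance matrix of its entries has small norm, and \citet{BKNPW} improve and unify results of this kind through operators on Fock spaces. \citet{Tropp26} compares an independent sum with a Gaussian matrix. The idea of using the theorem of \citet{Stahl} to handle one summand at a time is taken from that paper. The proof of Theorem~\ref{thm:iid} combines the trace inequality of \citet{SBT} with a transfer operator, as \citet{GLSS} did for expander walks. For a Gaussian series, $\varrho^{1/2}$ is the norm of the coefficients in the operator Hilbert space of \citet{Pisier}. We are not aware of an earlier tail bound in terms of \eqref{eq:kappa}, even with the ambient dimension as prefactor.

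\section{Background}

\paragraph{Operators.}
We work on a separable complex Hilbert space; a real space can be complexified. The $X_i$ are centered, compact and self-adjoint, and they are independent except in Section~\ref{sec:mart}. Expectations are taken weakly. For $r>0$, the event $\lambda_k(A)\ge r$ means that $A$ has at least $k$ eigenvalues in $[r,\infty)$. If $P$ is a finite-rank orthogonal projection, $A_P$ denotes $PAP$ viewed as a matrix on the range of $P$. We write
\[
 \phi(u)=e^u-u-1,\qquad \psi_c(\theta)=\phi(c\theta)/c^2,\qquad h(u)=(1+u)\log(1+u)-u.
\]

\paragraph{Trace inequalities.}
We use the convexity and monotonicity of $H\mapsto\tr e^H$ and the Golden-Thompson inequality $\tr e^{H+Y}\le\tr e^He^Y$. We also use Klein's inequality for positive definite matrices and Jensen's operator inequality for a positive invertible operator $T$ \citep{Carlen,HP}:
\begin{align}
 \tr W(\log T-\log W)&\le\tr T-\tr W,\label{eq:klein}\\
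 (\log T)_P&\preceq\log(T_P).\label{eq:jensen}
\end{align}
In the next three facts, $H$, $Y$ and the $Y_i$ are self-adjoint matrices.

\begin{fact}[\citealp{Lieb}]\label{fact:lieb}
The maps $T\mapsto\tr e^{H+\log T}$ and $T\mapsto\tr T^{1/2}HT^{1/2}H$ are concave on the positive definite matrices.
\end{fact}

\begin{fact}[\citealp{Stahl}]\label{fact:stahl}
There is a positive measure $\mu$ on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$ such that $\tr e^{H+sY}=\int e^{sx}\mu(dx)$ for all $s\in\R$.
\end{fact}

\begin{fact}[\citealp{SBT}]\label{fact:sbt}
There is a fixed probability measure $\pi$ on $\R$ such that
$\tr e^{2(Y_1+\dots+Y_n)}\le\int\|e^{(1+\ii t)Y_1}\cdots e^{(1+\ii t)Y_n}\|_{\HS}^2\,\pi(dt)$.
\end{fact}

\paragraph{Covariance maps.}
A \emph{covariance map} has the form $\Phi(M)=\sum_{i\le n}\E F_iMF_i$, where the $F_i$ are random bounded self-adjoint operators and $\Phi(I)$ is bounded. It is self-adjoint on the Hilbert-Schmidt operators, so its spectral radius $\varrho(\Phi)$ there is also its norm. The three lemmas of this section are proved in Appendix~\ref{app:aux}.

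\begin{lemma}\label{lem:cov}
Let $\Phi$ be a covariance map.
\begin{enumerate}
\item[(a)] $\varrho(\Phi)\le\|\Phi^j(I)\|^{1/j}$ for every $j\ge1$.
\item[(b)] If $\Phi(Z)\preceq\varrho Z$ for some positive invertible $Z$, then $\varrho(\Phi)\le\varrho$.
\item[(c)] Suppose that $\|\Phi(I)\|$ is an isolated eigenvalue of $\Phi(I)$ of finite multiplicity. If $\varrho(\Phi)=\|\Phi(I)\|$, the eigenspace contains a deterministic nonzero subspace that is almost surely invariant under every $F_i$.
\end{enumerate}
\end{lemma}

\paragraph{Means.}
Let $L(p,q)=\int_0^1p^sq^{1-s}\,ds\le(p+q)/2$ be the logarithmic mean. For $y>0$ put
\[
 a_y=\frac{y\coth y-1}{y^2},\qquad b_y=\frac{\sinh y}{y}-a_y\cosh y,
\]
and let $(a_0,b_0)=(\frac13,\frac23)$.

\begin{lemma}\label{lem:mean}
For $y\ge0$ and $p,q>0$, we have $L(p,q)\le a_y\frac{p+q}{2}+b_y\sqrt{pq}$ and $0<b_y\le2a_y\cosh y$.
\end{lemma}

The case $y=0$ is classical \citep{Carlson}. The number $\kappa^2$ is the Schwab-Borchardt mean of $\sigma^2$ and $\varrho$ \citep{NS}. With $y$ as in \eqref{eq:kappa},
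\begin{align}\label{eq:kappafacts}
 \kappa^2=a_y\sigma^2+b_y\varrho,\qquad \varrho\le\kappa^2\le\frac{\sigma^2+2\varrho}{3},\qquad \kappa^2\log\frac{\sigma^2}{\varrho}\le\sigma^2 .
\end{align}

\paragraph{From traces to tails.}
The following is the argument of \citet[Theorem 4.1]{MR}, written for the $k$th eigenvalue.

\begin{lemma}\label{lem:tail}
Let $\theta,r>0$, and suppose that $\E\tr\phi(\theta(S_n)_P)\le m$ for every finite-rank projection $P$. Then, for $k\ge1$,
\[
 \Pb\Big(\max_{i\le n}\lambda_k(S_i)\ge r\Big)\le\frac{e}{e-1}\Big(1+\frac mk\Big)e^{-\theta r}.
\]
If the assumption also holds for $-S_n$, then $\Pb(\max_{i\le n}\|S_i\|\ge r)\le2(1+m)e^{-\theta r}$.
\end{lemma}

\section{Master theorems}

The proof of \eqref{eq:MR} replaces a random matrix $Y$ by $\log\E e^Y$ inside the trace exponential. Many other replacements are valid. For any deterministic self-adjoint $G$, write $H+Y=(H-G)+(G+Y)$. Fact~\ref{fact:lieb} and Jensen's inequality give
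\begin{align}\label{eq:gauge}
 \E\tr e^{H+Y}\le\tr e^{H+K_G(Y)},\qquad K_G(Y):=\log\E e^{G+Y}-G.
\end{align}
The matrix $G$ cancels if it commutes with $Y$, but in general it does not, and we optimize over it. Call a nonzero positive operator $W$ of finite rank a \emph{weight}. If $P$ projects onto its range and $Y$ is a random self-adjoint operator, define
\[
 \Lambda_Y(W):=\inf_G\tr\big(W_P\,K_G(Y_P)\big),
\]
where $G$ runs over the self-adjoint matrices on the range of $P$. We set $\Lambda_Y(W)=\infty$ if $\E\tr e^{Y_P}=\infty$. For matrices and $W\succ0$, the choice $G=\log W-K$ and \eqref{eq:klein} show that, for every deterministic self-adjoint $K$,
\begin{align}\label{eq:Lupper}
 \Lambda_Y(W)\le\tr WK+\E\tr e^{\log W-K+Y}-\tr W.
\end{align}

The next lemma shows that these functionals add over independent summands, and that they account for every valid replacement of $Y$ by a deterministic matrix.

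\begin{lemma}\label{lem:entropy}
Let $Y,Y_1,\dots,Y_n$ be random self-adjoint matrices with integrable exponentials, the $Y_i$ being independent. Let $H$ and $K$ denote deterministic self-adjoint matrices.
\begin{enumerate}
\item[(a)] The matrix $W=\E e^{H+\sum_iY_i}$ satisfies $\tr W(\log W-H)\le\sum_i\Lambda_{Y_i}(W)$.
\item[(b)] $\E\tr e^{H+Y}\le\tr e^{H+K}$ for all $H$ if and only if $\Lambda_Y(W)\le\tr WK$ for all $W\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $G_1,\dots,G_n$, and put $K=\sum_iK_{G_i}(Y_i)$ and $A=\log W-H-K$. Then
\[
 \tr W+\tr WA\stackrel{(i)}{\le}\E\tr e^{H+A+\sum_iY_i}\stackrel{(ii)}{\le}\tr e^{H+A+K}=\tr W.
\]
Here $(i)$ is the tangent inequality for the convex function $\tr\exp$ at $H+\sum_iY_i$, and $(ii)$ applies \eqref{eq:gauge} to one summand at a time. Hence $\tr W(\log W-H)\le\tr WK$. Take the infimum over the $G_i$.

(b) The forward implication follows from \eqref{eq:Lupper} on taking $H=\log W-K$. For the converse, let $W=\E e^{H+Y}$. By \eqref{eq:klein} and (a), $\tr W-\tr e^{H+K}\le\tr W(\log W-H-K)\le0$.
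\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:master}
Let $\Phi$ be a covariance map and $V$ a trace-class operator, with
\begin{align}\label{eq:standing}
 \Phi(I)\preceq V,\qquad\|V\|\le\sigma^2\le\tr V,\qquad\varrho(\Phi)\le\varrho,\qquad0<\varrho\le\sigma^2,
\end{align}
and put $d'=\tr(V)/\sigma^2$. Suppose that $\theta>0$ and $\alpha,\beta\ge0$ satisfy
\begin{align}\label{eq:hyp}
 \sum_{i\le n}\Lambda_{\theta X_i}(W)\le\alpha\tr(WV)+\beta\tr\big(W^{1/2}\Phi(W^{1/2})\big)\quad\text{for every weight }W.
\end{align}
Set $\gamma=\beta(\sigma^2-\varrho)$ and
\begin{align}\label{eq:C}
 C=\min\Big\{e^{\gamma},\ \ e+\gamma^2e^{-\alpha\sigma^2},\ \ \exp\big(2\gamma e^{-\alpha\sigma^2/2}\big)\Big\}.
\end{align}
Then, for every finite-rank projection $P$,
\begin{align}\label{eq:trace}
 \E\tr\phi(\theta(S_n)_P)+d'\le Cd'\exp(\alpha\sigma^2+\beta\varrho).
\end{align}
Consequently, for $r>0$ and $1\le k\le d'$,
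\begin{align}\label{eq:tail}
 \Pb\Big(\max_{i\le n}\lambda_k(S_i)\ge r\Big)\le\frac{e}{e-1}\,\frac{Cd'}{k}\exp\big(\alpha\sigma^2+\beta\varrho-\theta r\big).
\end{align}
If \eqref{eq:hyp} also holds for the $-X_i$, then $\Pb(\max_{i\le n}\|S_i\|\ge r)\le2Cd'\exp(\alpha\sigma^2+\beta\varrho-\theta r)$.
\end{theorem}

\begin{proof}
Let $W=\E e^{\theta(S_n)_P}$, extended by zero outside the range of $P$. Let $e_j$ be an orthonormal eigenbasis of that range, with eigenvalues $p_j>0$. Put $\chi(p)=p\log p-p+1\ge0$, and
\[
 v_j=\langle e_j,Ve_j\rangle,\qquad w_{jl}=\sum_i\E|\langle e_j,F_ie_l\rangle|^2,
\]
where the $F_i$ represent $\Phi$. Since $\E S_n=0$, Lemma~\ref{lem:entropy}(a) with $H=0$ and \eqref{eq:hyp} give
\begin{align}\label{eq:step1}
 \E\tr\phi(\theta(S_n)_P)=\sum_j(p_j-1)=\tr W\log W-\sum_j\chi(p_j)
 \le\alpha\sum_jv_jp_j+\beta\sum_{j,l}w_{jl}\sqrt{p_jp_l}-\sum_j\chi(p_j).
\end{align}
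The matrix $(w_{jl})$ is symmetric with nonnegative entries. By \eqref{eq:standing},
\begin{align}\label{eq:w}
 \sum_lw_{jl}\le v_j\le\sigma^2,\qquad\sum_jv_j\le\tr V,\qquad\sum_{j,l}w_{jl}x_jx_l\le\varrho\sum_jx_j^2\quad(x_j\in\R).
\end{align}
The last inequality is $\tr M\Phi(M)\le\varrho\|M\|_{\HS}^2$ for $M=\sum_jx_je_je_j^*$.

Taking $x_j=\sqrt{p_j}$ in \eqref{eq:w} would bring in the rank of $P$, so we apply it only to the large eigenvalues. Let
\[
 t=e^{\beta\varrho},\qquad x(p)=(\sqrt p-\sqrt t)_+,\qquad g(p)=p-x(p)^2\ge0.
\]
Expanding $(x(p)-x(q))^2\le(\sqrt p-\sqrt q)^2$ gives $\sqrt{pq}\le\frac12(g(p)+g(q))+x(p)x(q)$. By \eqref{eq:w}, the right side of \eqref{eq:step1} is therefore at most
\begin{align}\label{eq:step2}
 \sum_j\Big[v_j\big(\alpha p_j+\beta g(p_j)\big)-\big\{\chi(p_j)-\beta\varrho\,x(p_j)^2\big\}\Big].
\end{align}
The term in braces is nonnegative. This is clear for $p\le t$. For $p>t$, convexity and $\chi'(t)=\beta\varrho$ give $\chi(p)\ge\beta\varrho(p-t)\ge\beta\varrho\,x(p)^2$. We may thus multiply that term by $v_j/\sigma^2\le1$. Writing $A=\alpha\sigma^2+\beta\varrho$, we find that \eqref{eq:step2} is at most
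\begin{align}\label{eq:step3}
 \sum_j\frac{v_j}{\sigma^2}\big[Ap_j+\gamma g(p_j)-\chi(p_j)\big].
\end{align}

We have $g(p)=p$ for $p\le t$ and $g(p)=2\sqrt{tp}-t$ for $p>t$. In both cases $g(p)\le\eps p+t(\eps^{-1}-1)$ for $0<\eps\le1$. Also $sp-\chi(p)\le e^s-1$ for all $s$. So each bracket in \eqref{eq:step3} is at most $C_\eps e^A-1$, where
\[
 C_\eps=e^{\gamma\eps}+\gamma(\eps^{-1}-1)e^{-\alpha\sigma^2}\ge1.
\]
Since $\sum_jv_j/\sigma^2\le d'$, this proves \eqref{eq:trace} with $C_\eps$ in place of $C$. The choices $\eps=1$, $\eps=\min\{1,1/\gamma\}$ and $\eps=e^{-\alpha\sigma^2/2}$ give the three terms in \eqref{eq:C}; for the last, use $e^u+u\le e^{2u}$ for $u\ge0$. The tail bounds follow from Lemma~\ref{lem:tail} with $m=d'(Ce^A-1)$, because $k\le d'$.
\end{proof}

The next theorem gives three ways to verify \eqref{eq:hyp}. The first has $\beta=0$ and $C=1$, and returns exactly \eqref{eq:MR} and its operator norm counterpart. The other two move part of the exponent from $\sigma^2$ to $\varrho$.

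\begin{theorem}\label{thm:verify}
\leavevmode
\begin{enumerate}
\item[(a)] Under \eqref{eq:MRhyp}, condition \eqref{eq:hyp} holds for $0<\theta<\theta_{\max}$ with $V=\sum_i\Delta V_i$ and $(\alpha,\beta)=(\psi(\theta),0)$.
\end{enumerate}
Now let $\Phi(M)=\sum_i\E X_iMX_i$, $\Phi(I)\preceq V$ and $y\ge0$.
\begin{enumerate}
\item[(b)] If $X_i\preceq cI$ almost surely, with $c>0$, then \eqref{eq:hyp} holds for all $\theta>0$ with $(\alpha,\beta)=\psi_c(\theta)\,(a_y,b_y)$.
\item[(c)] If $\sum_i\E\phi(\eta X_i)\preceq\Gamma V$ for some $\eta,\Gamma>0$, and $\eps=\theta/\eta\in(0,\frac12]$, then \eqref{eq:hyp} holds with
\[
 \alpha=a_y\,\omega\frac{\theta^2}{2}+5\Gamma\eps^3,\qquad\beta=b_y\,\omega\frac{\theta^2}{2},\qquad\text{where }\omega=1+17\eps\log(1/\eps).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For matrices and $W\succ0$, part (a) is the choice $G=0$. Appendix~\ref{app:finite} extends it to operators and all weights.

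Fix a weight $W$, with range projection $P$, nonzero eigenvalues $p_j$ and corresponding orthonormal eigenvectors $e_j$. For a bounded self-adjoint $Y$, let
\[
 B(Y)=\tr e^{\log W_P+Y_P}-\tr W-\tr WY,\qquad Q(Y)=\sum_{j,l}L(p_j,p_l)\,|\langle e_j,Ye_l\rangle|^2.
\]
The function $B$ is convex, and by Duhamel's formula the nonnegative quadratic form $Q$ is its Hessian at $0$. By \eqref{eq:Lupper} with $K=0$, we have $\Lambda_{\theta X_i}(W)\le\E B(\theta X_i)$. We use three estimates:
\begin{align}
 B(sY)&\le\psi_c(s)\,Q(Y)\qquad\text{if }Y\preceq cI\text{ and }s>0,\label{eq:B1}\\
 Q(Y)&\le a_y\tr WY^2+b_y\tr W^{1/2}YW^{1/2}Y,\label{eq:B2}\\
 B(Y)&\le\tr W\phi(Y),\qquad Q(Y)\le\tr WY^2.\label{eq:B3}
\end{align}
For \eqref{eq:B1}, Fact~\ref{fact:stahl} gives $B(sY)=\int\phi(sx)\,\mu(dx)$ and $Q(Y)=\int x^2\mu(dx)$ with $\mu$ supported in $(-\infty,c]$, and $\phi(u)/u^2$ increases on $\R$. Lemma~\ref{lem:mean} gives \eqref{eq:B2}. The first part of \eqref{eq:B3} follows from $Y_P\preceq\log((e^Y)_P)$ and the Golden-Thompson inequality, and the second from $L(p,q)\le(p+q)/2$. Part (b) follows from \eqref{eq:B1} and \eqref{eq:B2} by taking expectations and summing.

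For (c), let $c=2\eta^{-1}\log(1/\eps)$ and split $X=X_i$ into $X'=\min(X,c)$ and $X''=(X-c)_+$ by functional calculus. Put $u=\theta c/(1-\eps)$ and $f=2\phi(u)/u^2$. Convexity, \eqref{eq:B1} and \eqref{eq:B3} give
\begin{align*}
 B(\theta X)&\le(1-\eps)B\Big(\frac{\theta X'}{1-\eps}\Big)+\eps B(\eta X'')\le\frac{f\theta^2}{2(1-\eps)}Q(X')+\eps\tr W\phi(\eta X''),\\
 Q(X')&\le\frac{Q(X)}{1-\eps}+\frac{Q(X'')}{\eps}\le\frac{Q(X)}{1-\eps}+\frac{2}{\eps\eta^2}\tr W\phi(\eta X'').
\end{align*}
Since $e^{-x}\phi(x)$ increases on $[0,\infty)$, we have $\phi(\eta X'')\preceq e^{-\eta c}\phi(\eta X)=\eps^2\phi(\eta X)$. Hence
\[
 B(\theta X)\le\frac{f}{(1-\eps)^2}\,\frac{\theta^2}{2}Q(X)+\Big(1+\frac{f}{1-\eps}\Big)\eps^3\tr W\phi(\eta X).
\]
For $\eps\le\frac12$ we have $u\le\min\{2\log2,\,4\eps\log(1/\eps)\}$. Convexity of $2\phi(u)/u^2$ on $[0,2\log2]$ then gives $f\le1+u/2\le2$. Also $(1-\eps)^{-2}\le1+6\eps\le4$. Thus $f/(1-\eps)^2\le1+6\eps+8\eps\log(1/\eps)\le\omega$ and $1+f/(1-\eps)\le5$. Apply \eqref{eq:B2}, take expectations and sum.
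\end{proof}

Part (c) is effective for small $\theta$. For identically distributed summands we can improve \eqref{eq:MR} at every $\theta$.

\begin{theorem}\label{thm:iid}
Let the $X_i$ be i.i.d., let $\theta>0$, and suppose that $E=\E\phi(\theta X_1)$ is nonzero and trace-class. Let $R$ be the spectral radius of the covariance map $M\mapsto\E e^{\theta X_1/2}Me^{\theta X_1/2}$. Then Lemma~\ref{lem:tail} applies with
\[
 m=m_n:=n\tr E+\tr(E^2)\sum_{l=0}^{n-2}(n-1-l)R^l.
\]
Suppose moreover that \eqref{eq:MRhyp} holds and $\theta<\theta_{\max}$, and let $\sigma^2,d'$ be as in \eqref{eq:MR}.
\begin{enumerate}
\item[(a)] For every $n$, we have $1+m_n\le d'e^{\psi(\theta)\sigma^2}$.
\item[(b)] If no deterministic nonzero subspace of the top eigenspace of $E$ is almost surely invariant under $X_1$, then $(1+m_n)/(d'e^{\psi(\theta)\sigma^2})$ tends to zero exponentially fast in $n$.
\end{enumerate}
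\end{theorem}

\begin{proof}
Fix $P$, and let $T_i=(e^{\theta X_i/2})_P$ and $T=T_1$. By \eqref{eq:jensen}, $\theta(X_i)_P\preceq2\log T_i\preceq T_i^2-I$. Also $T^2\preceq(e^{\theta X_1})_P$. So $E_0=\E T^2-I$ satisfies $0\preceq E_0\preceq E_P$. By Fact~\ref{fact:sbt} and independence,
\[
 \E\tr e^{\theta(S_n)_P}\le\int\tr\mathcal M_t^n(I)\,\pi(dt),\qquad\mathcal M_t(M):=\E T^{1-\ii t}MT^{1+\ii t}.
\]
Since $T^{\ii t}$ is unitary and $\E\|T^{1/2}MT^{1/2}\|_{\HS}^2=\E\tr M^*TMT\le R\|M\|_{\HS}^2$, the Cauchy-Schwarz inequality gives
\[
 |\tr N^*\mathcal M_t(M)|\le\E\big[\|T^{1/2}NT^{1/2}\|_{\HS}\|T^{1/2}MT^{1/2}\|_{\HS}\big]\le R\|N\|_{\HS}\|M\|_{\HS}.
\]
Both $\mathcal M_t$ and its adjoint send $I$ to $I+E_0$. The numbers $z_l=\tr\mathcal M_t^l(I)$ therefore satisfy
\[
 z_1-z_0=\tr E_0\le\tr E,\qquad z_{l+2}-2z_{l+1}+z_l=\tr E_0\mathcal M_t^l(E_0)\le R^l\tr(E^2).
\]
Summing twice gives $z_n-z_0\le m_n$, and so $\E\tr\phi(\theta(S_n)_P)\le m_n$.

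For (a), put $s=\psi(\theta)\sigma^2/n$ and $K=\log(I+E)$. Summing \eqref{eq:MRhyp} gives $\|K\|\le s$ and $\tr K\le d's$. Hence $\|E\|\le e^s-1$ and $\tr E\le d'(e^s-1)$, while $R\le1+\|E\|\le e^s$ by Lemma~\ref{lem:cov}(a). It follows that
\[
 m_n\le d'\Big[n(e^s-1)+(e^s-1)^2\sum_{l=0}^{n-2}(n-1-l)e^{sl}\Big]=d'(e^{ns}-1).
\]
In case (b), Lemma~\ref{lem:cov}(c) gives $R<1+\|E\|$. Now compare $1+m_n=O(n^2\max\{1,R\}^n)$ with $d'e^{ns}\ge(1+\|E\|)^n$.
\end{proof}

\section{Concentration inequalities}

We now specialize Theorem~\ref{thm:master}; the proofs are in Appendix~\ref{app:cor}. Throughout this section \eqref{eq:standing} holds, with $\Phi(M)=\sum_i\E X_iMX_i$ unless stated otherwise. We define $\kappa$ by \eqref{eq:kappa}, and let $r>0$ and $1\le k\le d'$.

\begin{corollary}[Bennett's inequality]\label{cor:bennett}
If $X_i\preceq cI$ almost surely, with $c>0$, then
\[
 \Pb\Big(\max_{i\le n}\lambda_k(S_i)\ge r\Big)\le\frac{e}{e-1}\,\frac{C_rd'}{k}\exp\Big(-\frac{\kappa^2}{c^2}\,h\Big(\frac{cr}{\kappa^2}\Big)\Big),
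\]
where
\begin{align}\label{eq:Cr}
 C_r=\min\Big\{\frac{e\sigma^4}{\varrho^2},\ \exp\Big[6\Big(\frac{\sigma^2}{\varrho}-1\Big)\exp\Big(-\frac{r^2}{24(\kappa^2+cr)}\Big)\Big]\Big\}.
\end{align}
If $\|X_i\|\le c$, the bound for $k=1$ holds for $\max_{i\le n}\|S_i\|$ with $2$ in place of $e/(e-1)$.
\end{corollary}

The choice $\varrho=\sigma^2$ is always allowed. It gives $\kappa=\sigma$ and $C_r=1$, which is \citet[Corollary 5.3]{MR}. Any smaller admissible $\varrho$ gives a strictly better exponent, and $C_r$ tends to $1$ as $r$ grows.

\begin{corollary}[Sub-Gaussian series]\label{cor:series}
Let $X_i=\xi_iA_i$ with deterministic $A_i$ and independent real $\xi_i$ satisfying $\E e^{s\xi_i}\le e^{s^2/2}$ for all $s\in\R$. Take $\Phi(M)=\sum_iA_iMA_i$. Then, with $c=0$ in \eqref{eq:Cr},
\[
 \Pb\Big(\max_{i\le n}\lambda_k(S_i)\ge r\Big)\le\frac{e}{e-1}\,\frac{C_rd'}{k}\,e^{-r^2/(2\kappa^2)},\qquad
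 \Pb\Big(\max_{i\le n}\|S_i\|\ge r\Big)\le2C_rd'\,e^{-r^2/(2\kappa^2)}.
\]
\end{corollary}

The next corollary needs only hypothesis \eqref{eq:MRhyp}. We normalize $\psi$ so that $\psi(\theta)\sim\theta^2/2$ as $\theta\downarrow0$. The condition $\Phi(I)\preceq V=\sum_i\Delta V_i$ is then automatic.

\begin{corollary}[Arbitrary light tails]\label{cor:general}
Assume \eqref{eq:MRhyp} with this normalization. Fix $\eta\in(0,\theta_{\max})$, and put $s^2=\max_i\|\Delta V_i\|$ and $\Gamma=(e^{\psi(\eta)s^2}-1)/s^2$. If $\eps=r/(\eta\kappa^2)\le\frac12$, then
\[
 \Pb\Big(\max_{i\le n}\lambda_k(S_i)\ge r\Big)\le\frac{5d'\sigma^4}{k\varrho^2}\exp\Big(-\frac{r^2}{2\kappa^2}\Big[1-17\eps\log\frac1\eps-\frac{10\Gamma\sigma^2}{\eta^2\kappa^2}\,\eps\Big]\Big).
\]
\end{corollary}

For i.i.d.\ summands, $\sigma^2$ and $\kappa^2$ can be taken proportional to $n$, and the bracket tends to $1$ whenever $r=o(n)$.

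Inverting Corollary~\ref{cor:bennett} gives a confidence bound. With probability at least $1-\delta$,
\begin{align}\label{eq:conf}
 \max_{i\le n}\lambda_{\max}(S_i)\le2\sigma+\kappa\sqrt{2\log\frac{5d'}{\delta}}+\frac c3\log\frac{5d'\sigma^4}{\delta\varrho^2}.
\end{align}

As an example, let $X_i=\left(\begin{smallmatrix}0&Y_i\\Y_i^*&0\end{smallmatrix}\right)$ with $Y_i$ rectangular and $\|Y_i\|\le c$. Suppose that $\sigma_1^2=\|\sum_i\E Y_iY_i^*\|$ exceeds $\sigma_2^2=\|\sum_i\E Y_i^*Y_i\|>0$. The standard bounds on $\|\sum_iY_i\|$ use the larger variance $\sigma_1^2$ \citep{Tropp15}. Here $\|\Phi^2(I)\|\le\sigma_1^2\sigma_2^2$, so we may take $\varrho=\sigma_1\sigma_2$, and then
\[
 \kappa^2\le\frac{\sigma_1^2}{\log(\sigma_1/\sigma_2)}.
\]
If $\sigma_1/\sigma_2$ is at least a fixed positive power of $d'$, the sub-Gaussian part of \eqref{eq:conf} is $O(\sigma_1)$ for fixed $\delta$. No other assumption on the covariance is needed to remove its logarithm.

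\section{Comparison to existing work: the optimal variance}

The improvements of \citet{MR} over \citet{Minsker} and \citet{Tropp15} reduce the failure probability by a constant factor. Ours reduce it by a factor exponential in the deviation, and they divide the leading term of the confidence bound by $\sigma/\kappa=\sqrt{y\coth y}$. When $\sigma^2=\|\Phi(I)\|$ and $\varrho=\varrho(\Phi)$, Lemma~\ref{lem:cov}(c) shows that this ratio exceeds $1$ unless the top eigenspace of the variance contains a common invariant subspace. In particular it exceeds $1$ for every irreducible sum in infinite dimension.

The following theorem, proved in Appendix~\ref{app:opt}, shows that the parameters $\sigma^2$ and $\varrho$ allow no further gain.

\begin{theorem}\label{thm:opt}
Fix $0<\varrho<\sigma^2$. Suppose that $C,s>0$ are constants such that
\[
 \Pb(\lambda_k(S)\ge r)\le C\,\frac dk\,e^{-r^2/(2s^2)}\qquad(r>0,\ 1\le k\le d)
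\]
for every $d$ and every $d\times d$ Gaussian series $S$ with $\Phi(I)\preceq\sigma^2I$ and $\varrho(\Phi)\le\varrho$. Then $s^2\ge\kappa^2$. If the inequality is assumed only for $k=1$, then
\[
 s^2\ge\max\Big\{\frac{2y}{2y+1},\frac{y}{\sinh y}\Big\}\kappa^2\ge0.73\,\kappa^2.
\]
\end{theorem}

Thus $\kappa^2$ is exactly the best variance in Corollary~\ref{cor:series}. For the largest eigenvalue alone it is asymptotically the best as $y\to0$ and as $y\to\infty$. Some factor depending on $\sigma^2/\varrho$, such as $C_r$, is needed for small $r$. Indeed, the dilation of a Gaussian vector with covariance $I_N/N$ has $\sigma=1$ and $d'=2$, while $\lambda_{\max}\to1$ and $\kappa\to0$ as $N\to\infty$.

The bounds from free probability \citep{BBvH,BvH} cover a different regime. They identify sums with $\|S_n\|\le(2+o(1))\sigma$, and they are much stronger than ours for Wigner matrices, where $\varrho=\sigma^2$. They do not give the right order for the examples behind Theorem~\ref{thm:opt}, in which $\|S\|/\sigma$ is unbounded. The comparison theorem of \citet{Tropp26} and Talagrand's inequality \citep[Chapter 12]{BLM} control deviations above an expected largest eigenvalue, which must be estimated separately. Our results improve that estimate and can be combined with them.

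\section{Concentration under martingale dependence}\label{sec:mart}

Let $X_1,\dots,X_n$ be adapted, square-integrable, self-adjoint $d\times d$ matrices with $\E_{i-1}X_i=0$. Put $\Phi_t(M)=\sum_{i\le t}\E_{i-1}X_iMX_i$. We bound the spectral radius of this random map through a fixed matrix $Z\succ0$, as in Lemma~\ref{lem:cov}(b). The map $\mathcal L(M)=2\int_0^\infty e^{-sZ}Me^{-sZ}ds$ is self-adjoint, preserves positivity and sends $Z$ to $I$. Given $0<\varrho\le\sigma^2$, with $y$ as in \eqref{eq:kappa}, define
\[
 \widetilde V_t=a_y\Phi_t(I)+b_y\mathcal L(\Phi_t(Z)).
\]

\begin{theorem}\label{thm:mart}
If $X_i\preceq cI$ almost surely, with $c>0$, then $\tr\exp(\theta S_t-\psi_c(\theta)\widetilde V_t)$ is a supermartingale for every $\theta>0$. For $r>0$ and $\theta=c^{-1}\log(1+cr/\kappa^2)$,
\begin{multline*}
 \Pb\big(\exists t\le n:\ \lambda_{\max}(S_t)\ge r,\ \Phi_t(I)\preceq\sigma^2I,\ \Phi_t(Z)\preceq\varrho Z\big)\\
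 \le\min\Big\{d,\ \frac{e}{e-1}\big(1+\psi_c(\theta)\,\E\tr\widetilde V_n\big)\Big\}\exp\Big(-\frac{\kappa^2}{c^2}\,h\Big(\frac{cr}{\kappa^2}\Big)\Big).
\end{multline*}
\end{theorem}

\begin{proof}
The function $W\mapsto\tr W^{1/2}XW^{1/2}X$ is concave by Fact~\ref{fact:lieb} and homogeneous of degree one. It is therefore at most its derivative at $Z^2$ in the direction $W$. The derivative of the square root at $Z^2$ is $\mathcal L/2$, so
\[
 \tr W^{1/2}XW^{1/2}X\le\tr W\mathcal L(XZX).
\]
With \eqref{eq:B1} and \eqref{eq:B2}, this gives $\Lambda_{\theta X_t}(W)\le\psi_c(\theta)\tr W(\widetilde V_t-\widetilde V_{t-1})$ for all $W\succ0$, under the conditional law of $X_t$. Lemma~\ref{lem:entropy}(b) with $H=\theta S_{t-1}-\psi_c(\theta)\widetilde V_t$ yields the supermartingale property.

Put $A_t=\theta S_t-\psi_c(\theta)\widetilde V_t$ and $x=\theta r-\psi_c(\theta)\kappa^2=\kappa^2c^{-2}h(cr/\kappa^2)>0$. At a time $t$ as in the event, \eqref{eq:kappafacts} gives $\widetilde V_t\preceq\kappa^2I$, and so $\lambda_{\max}(A_t)\ge x$. Ville's inequality gives the bound $de^{-x}$. For the other bound we follow \citet[Theorem 7.1]{MR}. Let $\tau$ be the first time that $\lambda_{\max}(A_t)\ge x$, capped at $n$. By optional stopping,
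\[
 \E\tr\phi(A_\tau)\le-\E\tr A_\tau\le\psi_c(\theta)\,\E\tr\widetilde V_n.
\]
Apply Markov's inequality to $1+\tr\phi(A_\tau)$ and use $1+\phi(x)\ge(1-e^{-1})e^x$.
\end{proof}

The Freedman inequalities of \citet{Tropp11}, \citet{Minsker} and \citet{MR} have $\sigma^2$ where Theorem~\ref{thm:mart} has $\kappa^2$. In this setting $\kappa$ is exactly optimal for the largest eigenvalue, as we prove in Appendix~\ref{app:opt}.

\begin{theorem}\label{thm:optmart}
Fix $0<\varrho<\sigma^2$ and $\eps\in(0,1)$. There are arbitrarily large $d$ and $d\times d$ matrices $Z\succ0$ with the following property. For every $c>0$, some martingale satisfies $\|X_i\|\le c$, $\Phi_n(I)\preceq\sigma^2I$ and $\Phi_n(Z)\preceq\varrho Z$ almost surely, and
\[
 \Pb\big(\lambda_{\max}(S_n)\ge(1-\eps)\kappa\sqrt{2\log d}\,\big)\ge1-\eps.
\]
\end{theorem}

\section{Conclusion}

Anisotropy improves the exponent of an operator concentration inequality as well as its prefactor. The improvement comes from the free matrix $G$ in \eqref{eq:gauge}. In the sub-Gaussian regime, its size is given by the mean \eqref{eq:kappa} of the variance and the spectral radius of the covariance map.

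Our results have limits. They give no gain for isotropic or commuting sums, and we have not improved the Hoeffding inequality that \citet{MR} obtain by exchangeable pairs. For the largest eigenvalue of an independent sum, Theorem~\ref{thm:opt} places the best variance between $0.73\kappa^2$ and $\kappa^2$, and we do not know its exact value.

\appendix

\section{Proofs of the background lemmas}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:cov}}

Write $\Phi^j(M)=\sum\E FMF^*$, where the sum runs over the products $F$ of $j$ independent copies of the $F_i$. Reversing the products shows that $\sum\E F^*F=\sum\E FF^*=\Phi^j(I)$. By the Cauchy-Schwarz inequality,
\[
 |\tr N^*\Phi^j(M)|\le\Big(\sum\E\|NF\|_{\HS}^2\Big)^{1/2}\Big(\sum\E\|FM\|_{\HS}^2\Big)^{1/2}\le\|\Phi^j(I)\|\,\|N\|_{\HS}\|M\|_{\HS}.
\]
This proves (a). In case (b) we have $\|\Phi^j(I)\|\le\|Z^{-1}\|\|Z\|\varrho^j$, and we let $j\to\infty$.

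For (c), let $s=\|\Phi(I)\|$, and let $\Pi$ project onto the corresponding eigenspace. There are a sign and operators $M_j$ of unit Hilbert-Schmidt norm with $\pm\tr M_j^*\Phi(M_j)\to s$. Expanding the squares gives
\[
 \sum_i\E\|F_iM_j\mp M_jF_i\|_{\HS}^2+\tr\big[(sI-\Phi(I))(M_jM_j^*+M_j^*M_j)\big]=2s\mp2\tr M_j^*\Phi(M_j)\to0.
\]
Both terms on the left are nonnegative. The spectral gap forces $\|M_j-\Pi M_j\Pi\|_{\HS}\to0$. As $\Pi$ has finite rank, a subsequence converges to some $M=\Pi M\Pi\ne0$. Then $F_iM=\pm MF_i$ almost surely, so the range of $M$ is the required subspace. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

Put $z=\frac12|\log(p/q)|$. After division by $\sqrt{pq}$, the first claim reads
\begin{align}\label{eq:tangent}
 \frac{\sinh z}{z}\le a_y\cosh z+b_y.
\end{align}
The left side equals $\int_0^1\cosh(sz)\,ds$. Its derivative with respect to $\cosh z$ is $\int_0^1s\sinh(sz)/\sinh z\,ds=a_z$. This is positive, and it decreases in $z$ because $x\coth x$ increases. So the left side is a concave function of $\cosh z$, and \eqref{eq:tangent} is its tangent inequality at $z=y$.

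Taking $z=0$ gives $b_y\ge1-a_y\ge\frac23$. For $y>0$, the inequality $b_y\le2a_y\cosh y$ rearranges to $\sinh(2y)/(2y)\le(\cosh2y+2)/3$, which is \eqref{eq:tangent} for the pair $(a_0,b_0)$. For $y=0$ it is an equality. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

By convexity of $\tr\phi$, the process $k+\tr\phi(\theta(S_i)_P)$ is a nonnegative submartingale with terminal mean at most $k+m$. It is at least $k(1+\phi(\theta r))\ge k(1-e^{-1})e^{\theta r}$ when $\lambda_k((S_i)_P)\ge r$. Doob's inequality gives the first bound for the compressions. For the norm, use $1+\tr(\cosh(\theta(S_i)_P)-I)$ and $\cosh u\ge e^u/2$.

Finally, let $P$ increase to $I$. Compactness gives $PS_iP\to S_i$ in norm. Apply the bounds at a threshold $r'<r$, use Fatou's lemma, and let $r'\uparrow r$. \qed

\section{Proofs of corollaries}\label{app:cor}

Let $y$ be as in \eqref{eq:kappa}. In parts (b) and (c) of Theorem~\ref{thm:verify}, Lemma~\ref{lem:mean} gives $\beta\varrho\le2\alpha\sigma^2$. Put $z=\alpha\sigma^2$ and $D=\sigma^2/\varrho-1$, so that $\gamma\le2Dz$. Since $z^2e^{-z}\le4/e^2$ and $ze^{-z/4}\le4/e$, definition \eqref{eq:C} yields
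\begin{align}\label{eq:Cbounds}
 C\le e+\frac{16}{e^2}D^2\le\frac{e\sigma^4}{\varrho^2},\qquad\log C\le4Dze^{-z/2}\le6De^{-z/4}.
\end{align}

\subsection{Proof of Corollary~\ref{cor:bennett}}

Use Theorem~\ref{thm:verify}(b) with $\theta=c^{-1}\log(1+u)$, where $u=cr/\kappa^2$. By \eqref{eq:kappafacts}, the exponent in \eqref{eq:tail} is $\psi_c(\theta)\kappa^2-\theta r=-\kappa^2h(u)/c^2$. Moreover,
\[
 3z\ge\psi_c(\theta)\kappa^2=\frac{\kappa^2}{c^2}\big(u-\log(1+u)\big)\ge\frac{\kappa^2u^2}{2c^2(1+u)}=\frac{r^2}{2(\kappa^2+cr)},
\]
so \eqref{eq:Cbounds} gives $C\le C_r$. If $\|X_i\|\le c$, the same argument applies to the $-X_i$.

To obtain \eqref{eq:conf}, recall that $\kappa^2c^{-2}h(cr/\kappa^2)\ge\ell$ when $r=\kappa\sqrt{2\ell}+c\ell/3$ \citep[Chapter 2]{BLM}. Take $\ell=\log(5d'/\delta)+2\log(\sigma^2/\varrho)$, and use $e^2/(e-1)<5$ and the last inequality in \eqref{eq:kappafacts}. \qed

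\subsection{Proof of Corollary~\ref{cor:series}}

Fix $P$ and let $\theta=r/\kappa^2$. For self-adjoint matrices $H,A$ and a standard Gaussian $g$, Fact~\ref{fact:stahl} gives
\[
 \E\tr e^{H+\theta\xi_iA}=\int\E e^{\theta\xi_ix}\mu(dx)\le\int e^{\theta^2x^2/2}\mu(dx)=\E\tr e^{H+\theta gA}.
\]
Replacing the coefficients one at a time, it suffices to bound $\E\tr\phi(\theta(S_n)_P)$ for Gaussian coefficients.

The Gaussian series is the limit in law of $N^{-1/2}\sum_i\sum_{j\le N}\epsilon_{ij}A_i$, where the $\epsilon_{ij}$ are independent signs. These sums have covariance map $\Phi$, and their summands have norm at most $c_N\to0$. Apply Theorem~\ref{thm:verify}(b), \eqref{eq:trace} and Fatou's lemma. This gives \eqref{eq:trace} with $(\alpha,\beta)=\frac{\theta^2}{2}(a_y,b_y)$, for both $S_n$ and $-S_n$. Since $3z\ge r^2/(2\kappa^2)$, we conclude by \eqref{eq:Cbounds} and Lemma~\ref{lem:tail}. \qed

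\subsection{Proof of Corollary~\ref{cor:general}}

For $0<t<\theta_{\max}$, the operator $K=\log\E e^{tX_i}$ satisfies $0\preceq K\preceq\psi(t)\Delta V_i\preceq\psi(t)s^2I$. By convexity of the exponential,
\[
 \E\phi(tX_i)=e^K-I\preceq\frac{e^{\psi(t)s^2}-1}{\psi(t)s^2}\,K\preceq\frac{e^{\psi(t)s^2}-1}{s^2}\,\Delta V_i.
\]
Dividing by $t^2/2$ and letting $t\downarrow0$ gives $\E X_i^2\preceq\Delta V_i$, by Fatou's lemma. Taking $t=\eta$ verifies the assumption of Theorem~\ref{thm:verify}(c). With $\theta=r/\kappa^2$, the exponent in \eqref{eq:tail} is
\[
 \frac{\omega\theta^2\kappa^2}{2}+5\Gamma\eps^3\sigma^2-\theta r=-\frac{r^2}{2\kappa^2}\Big[2-\omega-\frac{10\Gamma\sigma^2}{\eta^2\kappa^2}\,\eps\Big].
\]
The prefactor is bounded by the first part of \eqref{eq:Cbounds}. \qed

\section{Extremal examples}\label{app:opt}

Both examples are built from a truncated harmonic oscillator. Put $q=e^{-2y}$ and $\nu=q/(1-q)$. After rescaling we may assume that
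\begin{align}\label{eq:norm}
 \sigma^2=\coth y=1+2\nu,\qquad\varrho=\frac1{\sinh y}=\nu q^{-1/2}+(1+\nu)q^{1/2},\qquad\kappa^2=\frac1y.
\end{align}
Let $J_m$ be the symmetric tridiagonal matrix of size $m+1$ with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt m$. Its largest eigenvalue $\zeta_m=\|J_m\|$ increases with $m$, and $\zeta_m\sim2\sqrt m$. The upper bound follows from the row sums. For the lower bound, test on the vector that is constant on the last $\lfloor\sqrt m\rfloor$ coordinates and zero elsewhere.

\subsection{Proof of Theorem~\ref{thm:opt}}

Give $\C[z_1,\dots,z_N]$ the Fock inner product, in which the monomials $\prod_jz_j^{k_j}/\sqrt{k_j!}$ are orthonormal. It is invariant under unitary changes of variables, and multiplication by $z_j$ is adjoint to $\partial_j$. Let $P$ project onto the polynomials of degree at most $D=\lfloor\nu N\rfloor$, a space of dimension $d=\binom{N+D}{D}$. On this space, define the Gaussian series
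\[
 S=N^{-1/2}\sum_{j\le N}\big(g_jz_j+\bar g_j\partial_j\big)_P,
\]
where the $g_j$ are independent standard complex Gaussians.

Its covariance map is $\Phi(M)=N^{-1}\sum_j(z_jM\partial_j+\partial_jMz_j)_P$. In degree $l$ we have $\sum_jz_j\partial_j=l$ and $\sum_j\partial_jz_j=N+l$. Let $Z$ act as $q^{l/2}$ in degree $l\le D$. Since $l/N\le\nu$, \eqref{eq:norm} gives $\Phi(I)\preceq\sigma^2I$ and $\Phi(Z)\preceq\varrho Z$. By Lemma~\ref{lem:cov}(b), $\varrho(\Phi)\le\varrho$.

A unitary change of variables turns $S$ into $N^{-1/2}\|g\|(z_1+\partial_1)_P$. This operator is block diagonal, with one block $N^{-1/2}\|g\|J_{D-l}$ for each monomial of degree $l\le D$ in $z_2,\dots,z_N$. So for $m\le D$,
\[
 \lambda_{k_m}(S)\ge N^{-1/2}\|g\|\,\zeta_m,\qquad k_m=\binom{N-1+D-m}{D-m}.
\]
Fix $m$ and let $N\to\infty$. Then $N^{-1/2}\|g\|\to1$ in probability and $k_m/d\to(1-q)q^m$. The assumed inequality, applied with $r\uparrow\zeta_m$, gives
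\[
 \frac{\zeta_m^2}{2s^2}\le2ym+\log\frac{C}{1-q}.
\]
Letting $m\to\infty$ yields $s^2\ge1/y=\kappa^2$.

For the statement about $k=1$, take $m=D$, so that $k_m=1$. Then $\lambda_{\max}(S)\ge(2-o(1))\sqrt D$ with probability tending to one, whereas
\[
 \log d\le D\log\frac{e(N+D)}{D}=D(2y+1+o(1)).
\]
Hence $s^2\ge2/(2y+1)$. A scalar Gaussian variable of variance $\varrho$ shows that $s^2\ge\varrho=\kappa^2y/\sinh y$. Finally, $2y/(2y+1)>0.73$ for $y\ge1.4$, and $y/\sinh y>0.73$ for $y\le1.4$. \qed

\subsection{Proof of Theorem~\ref{thm:optmart}}

Define integers by $n_0=1$, $t_l=n_0+\dots+n_l$ and $n_{l+1}=\lceil t_l/\nu\rceil$. Then $t_{l+1}\le t_l/q+1$, so $t_l\le q^{-l}/(1-q)$. Let $R$ be the random map on the algebraic direct sum $\bigoplus_{l\ge0}\C^{n_l}$ that vanishes on level $0$ and sends level $l+1$ to level $l$ by an $n_l\times n_{l+1}$ block. All entries are independent, and those of this block are uniform on the circle of radius $\sqrt{t_l/(n_ln_{l+1})}$. With $t_{-1}=0$, on level $l$ we have
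\begin{align}\label{eq:R}
 \E R^*R=\frac{t_{l-1}}{n_l}I\preceq\nu I,\qquad\E RR^*=\frac{t_l}{n_l}I=I+\E R^*R.
\end{align}
Also $\E RMR=0$ for deterministic $M$.

Let $A$ act on an orthonormal sequence $(f_j)_{j\ge0}$ by $Af_j=\sqrt j\,f_{j-1}$, so that $[A,A^*]=I$. On the tensor product of the two spaces, let $P$ project onto the levels with $j+l\le m$. Its rank is $d=\sum_{l\le m}t_l\le q^{-m}/(1-q)^2$. On the range of $P$, let $Z$ act as $q^{(j+l)/2}$, and put
\[
 J=\big((A+A^*)\otimes I\big)_P,\qquad H=\big(A^*\otimes R+A\otimes R^*\big)_P.
\]
The matrix $J$ is a direct sum of copies of $J_0,\dots,J_m$, so $\lambda_{\max}(J)=\|J\|=\zeta_m$. The operator defining $H$ preserves $j+l$, so it commutes with $P$ and $Z$. Direct computation and \eqref{eq:R} give
\begin{align}\label{eq:comm}
 F:=\ii[H,J]=\ii\big(I\otimes(R^*-R)\big)_P,\qquad\E[H,[H,J]]=\big((A+A^*)\otimes\E[R,R^*]\big)_P=J.
\end{align}
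The matrix $F$ is bounded, centered and self-adjoint. By \eqref{eq:R} and \eqref{eq:norm}, $\E F^2\preceq\sigma^2I$ and $\E FZF\preceq\varrho Z$.

Let $(H_i,F_i)$ be independent copies of $(H,F)$. For $T>0$ put $\delta=T/n$ and $s_i=e^{i\delta-T}$, and define
\[
 U_0=I,\qquad U_i=U_{i-1}e^{\ii\sqrt\delta H_i},\qquad X_i=\sqrt{\delta s_{i-1}}\;U_{i-1}F_iU_{i-1}^*.
\]
The $X_i$ are martingale differences of norm $O(\sqrt\delta)$, where the implied constants depend only on $m$, $y$ and $T$. The $U_i$ commute with $Z$, and $\sum_{i\le n}\delta s_{i-1}\le1$. Hence $\Phi_n(I)\preceq\sigma^2I$ and $\Phi_n(Z)\preceq\varrho Z$.

Taylor's formula gives
\[
 \sqrt{s_i}\,U_iJU_i^*-\sqrt{s_{i-1}}\,U_{i-1}JU_{i-1}^*
 =X_i+\frac{\delta\sqrt{s_{i-1}}}{2}\,U_{i-1}\big(J-[H_i,[H_i,J]]\big)U_{i-1}^*+O(\delta^{3/2}).
\]
By \eqref{eq:comm}, the middle terms are martingale differences of size $O(\delta)$, so their sum is $O(\sqrt\delta)$ in $L^2$. The remainders also sum to $O(\sqrt\delta)$. Therefore $S_n-(U_nJU_n^*-e^{-T/2}J)\to0$ in probability as $n\to\infty$, and
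\[
 \lambda_{\max}(S_n)\ge(1-e^{-T/2})\zeta_m-o_{\Pb}(1).
\]
As $m\to\infty$, we have $\kappa\sqrt{2\log d}\le(2+o(1))\sqrt m$ and $\zeta_m\sim2\sqrt m$. It remains to choose $m$, then $T$, then $n$ large enough. \qed

\section{Finite-rank reduction}\label{app:finite}

We complete the proof of Theorem~\ref{thm:verify}(a). Let $Y=\theta X_i$, so that $\E e^Y$ is bounded and $\E e^Y\succeq I$, and put $K=\log\E e^Y$. It suffices to show that $\Lambda_Y(W)\le\tr WK$ for every weight $W$.

Let $P$ project onto the range of $W$, and let $P_j\succeq P$ be finite-rank projections increasing to $I$. Put $K_j=\log((\E e^Y)_{P_j})$. Given a self-adjoint matrix $H$ on the range of $P$, let $H_t=H-t(P_j-P)$ on the range of $P_j$. Eigenvalue interlacing, \eqref{eq:jensen} and Fact~\ref{fact:lieb} give, in that order,
\[
 \E\tr e^{H+Y_P}\le\E\tr e^{H_t+Y_{P_j}}\le\E\tr\exp\big(H_t+\log((e^Y)_{P_j})\big)\le\tr e^{H_t+K_j}.
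\]
As $t\to\infty$, the right side tends to $\tr e^{H+(K_j)_P}$.

The operators $P_j(\E e^Y)P_j+I-P_j$ have spectra in $[1,\|\E e^Y\|]$ and converge strongly to $\E e^Y$. Their logarithms therefore converge strongly to $K$, and so $(K_j)_P\to K_P$. Thus $\E\tr e^{H+Y_P}\le\tr e^{H+K_P}$ for all $H$, and Lemma~\ref{lem:entropy}(b) gives $\Lambda_Y(W)\le\tr WK$. \qed

\end{document}
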